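\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\title{A Short Convergence Proof for\\Distributed ADMM with Local Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the nonconvex convergence theorems of Ren, Bastianello, Johansson
and Parisini for LT-ADMM and its variance-reduced version LT-ADMM-VR, two
algorithms for learning over undirected networks. We derive both theorems from
one short argument. It consists of i) a deterministic bound on the disagreement
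between agents, which follows from completing a square; ii) a second-moment
bound valid for both gradient estimators; and iii) the usual descent
inequality. The original rates are recovered with explicit constants. A single
condition on the gradient step-size replaces the original fifteen thresholds
and admits every step-size that they admit.
\end{abstract}

\section{Introduction}
When a network of agents trains a shared model, exchanging messages and
evaluating full gradients can both be expensive. A common remedy is to let each
agent take several stochastic gradient steps before it contacts its neighbors.
The agents drift apart during these steps, and most of a convergence proof is
spent on controlling that drift.

Formally, $N\ge2$ agents seek to solve
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ F(x)=\frac1N\sum_{i=1}^N f_i(x),
 \qquad f_i(x)=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h}(x),
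\end{equation}
where only agent $i$ knows the losses $f_{i,h}$, which may be nonconvex. For
this problem Ren \emph{et al.}~\cite{ren} introduced two variants of the
distributed Alternating Direction Method of Multipliers (ADMM), which take
$\tau$ local steps of size $\gamma$ per communication round. They showed that,
after $K$ rounds, the averaged squared gradient is of order $1/(K\gamma\tau)$.
This holds up to an error of order $\gamma\tau\sigma^2$ for LT-ADMM, whose
stochastic gradients have variance $\sigma^2$, and with no such error for
LT-ADMM-VR.

This paper contributes the following.
\begin{itemize}
\item We prove both theorems of~\cite{ren} together, from two lemmas. The proof
does not diagonalize the dynamics. It uses no recursive estimate along the
local steps, and none for the table of stored gradients.
\item We require only $\gamma\le\mu/(24L\tau)$, where $L$ is the smoothness
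constant and $\mu$ is a spectral gap. This range contains both ranges
of~\cite{ren} and does not involve the dataset sizes.
\item We allow any initialization. We also make explicit three hypotheses used
in the proofs of~\cite{ren}, and show that the bounds stated there need them.
\end{itemize}

\subsection{Comparison with the state of the art}
Table~\ref{tab:comparison} lists the closest analyses. The proof in~\cite{ren}
follows the approach of~\cite{suda,led}. It writes the algorithm as a perturbed
linear system and passes to a complex eigenbasis. Six lemmas then bound the
transformed state, the local iterates and the gradient table in terms of one
another, and each algorithm receives its own descent argument. The same change
of basis is used in~\cite{cc} for strongly convex costs with compression. More
recently, Liu \emph{et al.}~\cite{lpdvr} obtained step-sizes of order $1/\tau$
for a different variance-reduced method, LPDVR. They too use a complex
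eigenbasis and an error sequence for the table. We know of no proof of the
theorems of~\cite{ren} that avoids these steps.

\begin{table}[!ht]
\centering
\caption{Ingredients of the nonconvex convergence proofs.}
\label{tab:comparison}
\begin{tabular}{lcccc}
\hline
Algorithm [Ref.] & change of basis & error sequence for the table &
conditions on $\gamma$ & these involve $m_i$\\
\hline
LT-ADMM \cite{ren} & complex, $3\times3$ blocks & -- & $6$ & no\\
LT-ADMM-VR \cite{ren} & complex, $3\times3$ blocks & yes & $10$ & yes\\
LPDVR \cite{lpdvr} & complex, $2\times2$ blocks & yes & at least $5$ & yes\\
\hline
LT-ADMM and LT-ADMM-VR [this work] & none & no & $1$ & no\\
\hline
\end{tabular}
\end{table}

Several of our tools are borrowed. The primal-dual form that we use, and its
quadratic energy, are those of the convex analysis of EXTRA~\cite{extra};
see~\cite{maros} for the relation between EXTRA and ADMM. The descent
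inequality, and the shift of the dual variable by the gradients at the network
average, come from~\cite{suda,led,ren}. Our corrected gradient is an idealized
form of the direction used by SCAFFOLD~\cite{scaffold}. Closing a loop of
inequalities between whole sequences is the small-gain method, applied to
distributed optimization in~\cite{diging}.

The simplification comes from two choices. First, we collect noise, local drift
and the motion of the average in one disturbance. Without it, the energy of
EXTRA contracts, whether or not the costs are convex. Second, we measure each
agent by its \emph{largest} deviation during a round. This costs nothing in the
deterministic estimate, and it bounds every entry of the gradient table at once.

\subsubsection*{Outline}
Section~\ref{sec:problem} recalls the setting and the algorithms.
Section~\ref{sec:convergence} states the theorems and compares them
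with~\cite{ren}, and Section~\ref{sec:conclusion} concludes. The complete proof
occupies Appendices~\ref{app:prelim} and~\ref{app:main}.
Appendix~\ref{app:compare} only translates the result into the notation
of~\cite{ren}.

\subsubsection*{Notation}
A stacked vector $X\in(\R^n)^N$ has blocks $[X]_i$. On $\R^n$ we use the
Euclidean norm. On stacked vectors we use the \emph{averaged} inner product
$\ip XY=\frac1N\sum_i\ip{[X]_i}{[Y]_i}$ and its norm. We identify $x\in\R^n$
with the stack of $N$ copies of $x$, which has the same norm. The average
$\bar X=\frac1N\sum_i[X]_i$ and the deviation $\tilde X=X-\bar X$ are then
orthogonal projections of $X$. Unless indicated otherwise, $\sum_k$ runs over
$0\le k<K$, $\sum_t$ over $0\le t<\tau$, and $\max_t$ over $0\le t\le\tau$.

\section{Problem Formulation and Algorithms}\label{sec:problem}

\subsection{Problem formulation}
\begin{assumption}\label{as:graph}
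The agents communicate over a connected undirected graph.
\end{assumption}

We write $\mathcal N_i$ for the neighbors of $i$ and $\mathcal L$ for the
Laplacian. Its smallest nonzero eigenvalue is $\lambda_l$ and its largest is
$\lambda_u$.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $F^*=\inf F$ is finite.
\end{assumption}

\subsection{The algorithms}
Fix $\gamma,\beta,\rho>0$, an integer $\tau\ge1$, and initial vectors $x_{i,0}$
and $z_{ij,0}$, $j\in\mathcal N_i$. In round $k$, agent $i$ starts from
$\phi_{i,k}^0=x_{i,k}$ and computes~\cite{ren}
\begin{subequations}\label{eq:alg}
\begin{align}
 \phi_{i,k}^{t+1}&=\phi_{i,k}^t-\gamma g_{i,k}^t
   -\beta\sum_{j\in\mathcal N_i}(\rho x_{i,k}-z_{ij,k}),
   \qquad 0\le t<\tau,\label{eq:local}\\
 x_{i,k+1}&=\phi_{i,k}^\tau,\qquad
 z_{ij,k+1}=\tfrac12(z_{ij,k}-z_{ji,k})+\rho x_{j,k+1}.\label{eq:z}
\end{align}
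\end{subequations}
At each local step it draws a uniform batch
$\mathcal B\subseteq\{1,\dots,m_i\}$ of prescribed positive size, independently
of all other draws. LT-ADMM uses the stochastic gradient descent (SGD) estimator
\begin{equation}\label{eq:sgd}
 g_{i,k}^t=\frac1{|\mathcal B|}\sum_{h\in\mathcal B}\nabla f_{i,h}(\phi_{i,k}^t).
\end{equation}
LT-ADMM-VR uses the SAGA estimator~\cite{saga}
\begin{equation}\label{eq:vr}
 g_{i,k}^t=\frac1{|\mathcal B|}\sum_{h\in\mathcal B}
 \bigl(\nabla f_{i,h}(\phi_{i,k}^t)-\nabla f_{i,h}(r_{i,h,k}^t)\bigr)
 +\frac1{m_i}\sum_{h=1}^{m_i}\nabla f_{i,h}(r_{i,h,k}^t).
\end{equation}
Its table starts each round at $r_{i,h,k}^0=x_{i,k}$. After step $t$, the
entries with $h\in\mathcal B$ become $r_{i,h,k}^{t+1}=\phi_{i,k}^{t+1}$ and the
others are kept. Each iterate takes finitely many values, so integrability is
never an issue.

\section{Convergence Analysis and Discussion}\label{sec:convergence}
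Let $X_k$ stack the $x_{i,k}$, and let $\bar x_k$ be their average. We use the
performance measure of~\cite{led,ren},
\[
 \D_k=\E\Bigl[\norm{\nabla F(\bar x_k)}^2+\frac1\tau\sum_t
 \Bigl\lVert\frac1N\sum_i\nabla f_i(\phi_{i,k}^t)\Bigr\rVert^2\Bigr].
\]
Both theorems hold under the conditions
\begin{equation}\label{eq:steps}
 \beta\le\frac2{\tau\rho\lambda_u},\qquad
 \gamma\le\frac{\mu}{24L\tau},\qquad\text{where}\quad
 \mu=\frac{\beta\tau\rho\lambda_l}2\in(0,1].
\end{equation}
Define the stacked vectors
\begin{equation}\label{eq:defs}
\begin{aligned}
 {}[U_k]_i&=\frac{\beta\tau}2\sum_{j\in\mathcal N_i}(z_{ji,k}-z_{ij,k}),&\quad
 [\Omega_k]_i&=\frac{\beta\tau}2\sum_{j\in\mathcal N_i}
   (\rho x_{i,k}+\rho x_{j,k}-z_{ij,k}-z_{ji,k}),\\
 {}[H_k]_i&=\nabla f_i(\bar x_k)-\nabla F(\bar x_k),&
 Y_k&=U_k+\gamma\tau H_k.
\end{aligned}
\end{equation}
Here $U_k$ is a dual variable, and $Y_k$ measures how far it is from cancelling
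the heterogeneity $H_k$. The offset $\Omega_k$ will vanish for $k\ge1$. The
initial conditions enter the bounds through
\begin{align*}
 \Delta_0&=F(\bar x_0)-F^*-\ip{\nabla F(\bar x_0)}{\bar\Omega_0}
   +L\norm{\bar\Omega_0}^2,\\
 C_0&=\mu^{-2}\bigl(14\mu\norm{\tilde X_0}^2+12\norm{Y_0}^2
   +396\norm{\Omega_0}^2\bigr).
\end{align*}
For example, $z_{ij,0}=\rho x_{i,0}$ gives $\Omega_0=0$ and
$\Delta_0=F(\bar x_0)-F^*$.

\subsection{Convergence with SGD}
\begin{assumption}\label{as:variance}
Conditionally on the earlier steps, the estimator~\eqref{eq:sgd} satisfies
$\E\norm{g_{i,k}^t-\nabla f_i(\phi_{i,k}^t)}^2\le\sigma^2$.
\end{assumption}

\begin{theorem}[Nonconvex case]\label{th:sgd}
Under Assumptions~\ref{as:graph}, \ref{as:smooth}, \ref{as:variance} and
conditions~\eqref{eq:steps}, LT-ADMM satisfies, for all $K\ge1$,
\begin{equation}\label{eq:main}
 \frac1K\sum_{k=0}^{K-1}\D_k\le\frac{4\Delta_0}{K\gamma\tau}
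 +\Bigl(6\gamma\tau L+\frac{108\gamma^2\tau^2L^2}{\mu^2}\Bigr)\sigma^2
 +\frac{5L^2C_0}K.
\end{equation}
\end{theorem}

\subsection{Convergence with variance reduction}
\begin{assumption}\label{as:components}
Every $\nabla f_{i,h}$ is $L$-Lipschitz.
\end{assumption}

\begin{theorem}[Nonconvex case]\label{th:vr}
Under Assumptions~\ref{as:graph}, \ref{as:smooth}, \ref{as:components} and
conditions~\eqref{eq:steps}, LT-ADMM-VR satisfies, for all $K\ge1$,
\begin{equation}\label{eq:main-vr}
 \frac1K\sum_{k=0}^{K-1}\D_k\le\frac{4\Delta_0}{K\gamma\tau}+\frac{5L^2C_0}K.
\end{equation}
Moreover, convergence is exact: $\nabla F(\bar x_k)\to0$ and
$x_{i,k}-\bar x_k\to0$ for all $i$, in mean square and almost surely.
\end{theorem}

\begin{remark}[Convex case]
For convex $f_i$, stationary points of $F$ are minimizers. The convex
corollaries of~\cite{ren} are the same two bounds read in this light. In
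particular, almost surely every accumulation point of LT-ADMM-VR then
solves~\eqref{eq:problem}.
\end{remark}

\subsection{Discussion}

\subsubsection{Step-sizes and convergence rates}
The theorems of~\cite{ren} are phrased through two thresholds
$\bar\gamma_{\rm sgd}$, $\bar\gamma_{\rm vr}$ and a transformed initial state
$\widehat{\mathbf d}_0$, with Euclidean norm $|\widehat{\mathbf d}_0|$. They are
the following special case of our results. As in~\cite{ren}, $\mathcal O$ hides
$L$, $\lambda_l$ and $\lambda_u$.

\begin{corollary}[Theorems 1 and 2 of~\cite{ren}]\label{co:source}
Let $1\le\beta\tau\rho\lambda_u<2$. Then~\eqref{eq:steps} holds for all
$\gamma\le\lambda_l/(48\lambda_uL\tau)$, and this threshold is at least
$\max\{\bar\gamma_{\rm sgd},\bar\gamma_{\rm vr}\}$. If also $\bar\Omega_0=0$,
the right-hand side of~\eqref{eq:main} is
\[
 \mathcal O\Bigl(\frac{F(\bar x_0)-F^*}{K\gamma\tau}\Bigr)
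 +\mathcal O(\gamma\tau\sigma^2)
 +\mathcal O\Bigl(\frac{|\widehat{\mathbf d}_0|^2}{\rho^2KN}\Bigr),
\]
and that of~\eqref{eq:main-vr} is the same without the middle term.
\end{corollary}

Thus both algorithms admit step-sizes of order $1/\tau$, whereas the orders
stated in~\cite{ren} are $1/\tau^2$ and $1/\tau^3$.

\subsubsection{Role of the hypotheses}
Three of our hypotheses are absent from the statements in~\cite{ren}. Each is
used in the proofs there, and the stated bounds fail without it.

\emph{Lower bound.} In~\cite{ren}, $F^*$ is written $F(x^*)$ for a stationary
point $x^*$, and is then used as a lower bound on $F$. An arbitrary stationary
value could make the right-hand side negative.

\emph{Initialization.} The recursion for $\bar x_k$ in~\cite{ren} holds at $k=0$
exactly when $\sum_i\sum_{j\in\mathcal N_i}(z_{ij,0}-\rho x_{i,0})=0$, that is,
when $\bar\Omega_0=0$. The printed choice $z_{ij,0}=x_{i,0}$ guarantees this for
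$\rho=1$. For $\rho\ne1$, take two agents with $f_{i,h}(x)=(x-1)^2/2$ and
$x_{i,0}=z_{ij,0}=1$. Then $F(\bar x_0)-F^*$, $\sigma$ and
$\widehat{\mathbf d}_0$ all vanish. Yet
$\bar x_1-1=\beta(1-\rho)\sum_t(1-\gamma)^t\neq0$, so $\D_1>0$.
Theorems~\ref{th:sgd} and~\ref{th:vr} cover the printed choice for every $\rho$,
through the terms in $\Omega_0$.

\emph{Smooth components.} The variance estimate in~\cite{ren} uses
Assumption~\ref{as:components}. To see that smoothness of the $f_i$ is not
enough, take two agents, each with the two losses $(1\pm c)x^2/2$. Let $\tau=2$,
$|\mathcal B|=1$ and $x_{i,0}=z_{ij,0}=\rho=1$. Then $f_i(x)=x^2/2$ for all $c$,
while $x_{i,1}=(1-\gamma)^2\pm\gamma^2(1\pm c)/2$ with independent fair signs.
Hence $\D_1\ge\gamma^4c^2/8$, which is unbounded in $c$.

\section{Concluding Remarks}\label{sec:conclusion}
The guarantees for LT-ADMM and LT-ADMM-VR follow from the same three scalar
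inequalities. The proof uses only that the table stores points already visited
in the current round, so it also covers other refresh rules with this property.
As in~\cite{ren}, the noise term does not decrease with $N$. Obtaining the
linear speedup known for the method of~\cite{led} by an equally short argument
is a natural next step.

\appendices

\section{Proof Sketch of the Main Theorems}
We track $\D_k$, the largest deviations $e_k$ from the average, and the size
$p_k$ of the corrected gradients. Lemma~\ref{lem:deviation} bounds $e_k$ by
$p_k$, with a gain proportional to $\gamma\tau/\mu$. Lemma~\ref{lem:moment}
bounds $p_k$ by $e_k$ and $\D_k$. The descent inequality bounds $\D_k$ by $e_k$
and $p_k$. After summing over the rounds, condition~\eqref{eq:steps} makes the
gain around this loop at most $2/3$.

\section{Preliminary Analysis}\label{app:prelim}

\subsection{Preliminary transformation}
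Put $\eta=\gamma\tau$, $M=\frac{\beta\tau\rho}2\mathcal L\otimes I_n$ and
$W=I-M$. We have $MX=M\tilde X$ for every $X$. On the subspace $\mathcal S$ of
vectors with zero average, \eqref{eq:steps} gives $\mu I\preceq M\preceq I$, and
$M^{-1}$ denotes the inverse on $\mathcal S$. By~\eqref{eq:defs}, $U_k$, $H_k$
and $Y_k$ lie in $\mathcal S$.

Adding and subtracting the updates~\eqref{eq:z} of $z_{ij}$ and $z_{ji}$ gives
\[
 \Omega_{k+1}=0,\qquad U_{k+1}=U_k+MX_{k+1}.
\]
By~\eqref{eq:defs}, the penalty term
$\beta\sum_{j\in\mathcal N_i}(\rho x_{i,k}-z_{ij,k})$ is block $i$ of
$(MX_k+U_k+\Omega_k)/\tau$. Let $\Phi_k^t$ stack the $\phi_{i,k}^t$, and define
the corrected gradient by $[P_k^t]_i=g_{i,k}^t-[H_k]_i$. Then~\eqref{eq:local}
reads $\Phi_k^{t+1}=\Phi_k^t-\gamma P_k^t-(M\tilde X_k+Y_k+\Omega_k)/\tau$.
Therefore, for $0\le t\le\tau$,
\begin{equation}\label{eq:path}
 \Phi_k^t-\bar x_k=\Bigl(1-\frac t\tau\Bigr)\tilde X_k+\frac t\tau Q_k-A_k^t,
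 \qquad\text{where}\quad Q_k=W\tilde X_k-Y_k,\quad
 A_k^t=\frac t\tau\Omega_k+\gamma\sum_{s<t}P_k^s.
\end{equation}
So the local iterates follow a line segment, up to the disturbance $A_k^t$.
Taking $t=\tau$, and using $Q_k\in\mathcal S$ and the update of $U_k$, we obtain
\begin{equation}\label{eq:round}
 \bar x_{k+1}=\bar x_k-\bar A_k^\tau,\qquad
 \tilde X_{k+1}=Q_k-\tilde A_k^\tau,\qquad
 Y_{k+1}=Y_k+M\tilde X_{k+1}+\eta(H_{k+1}-H_k).
\end{equation}

\subsection{Deviation from the average}
Define the nonnegative quantities $e_{i,k}$, $e_k$ and $p_k$ by
\[
 e_{i,k}=\max_t\norm{\phi_{i,k}^t-\bar x_k},\qquad
 e_k^2=\frac1N\sum_ie_{i,k}^2,\qquad
 p_k^2=\frac1\tau\sum_t\norm{P_k^t}^2.
\]

\begin{lemma}\label{lem:deviation}
Under Assumptions~\ref{as:graph}, \ref{as:smooth} and
conditions~\eqref{eq:steps}, for any vectors $g_{i,k}^t$ in~\eqref{eq:alg},
\[
 \sum_ke_k^2\le C_0+\frac{36\eta^2}{\mu^2}\sum_kp_k^2.
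\]
\end{lemma}

\begin{IEEEproof}
On $\mathcal S\times\mathcal S$ consider the seminorm given by
$\norm{(X,Y)}_*^2=\ip X{WX}+\ip Y{M^{-1}Y}$. Since $W+M=I$, completing the
square gives
\begin{equation}\label{eq:square}
 \norm{(Q,Y+MQ)}_*^2=\norm Q^2+2\ip QY+\ip Y{M^{-1}Y}
 =\norm{Q+Y}^2+\ip Y{WM^{-1}Y}.
\end{equation}
Set $v_k=\norm{(\tilde X_k,Y_k)}_*$ and
$a_k=(\frac1N\sum_i\max_t\norm{[A_k^t]_i}^2)^{1/2}$. By~\eqref{eq:round},
\[
 (\tilde X_{k+1},Y_{k+1})=(Q_k,\,Y_k+MQ_k)-(\tilde A_k^\tau,\,M\tilde A_k^\tau)
 +(0,\,\eta(H_{k+1}-H_k)).
\]
We bound the seminorms of the three terms. The first is at most
$\sqrt{1-\mu}\,v_k$, by~\eqref{eq:square}, because $Q_k+Y_k=W\tilde X_k$ and
$0\preceq W\preceq(1-\mu)I$ on $\mathcal S$. The second equals
$\norm{\tilde A_k^\tau}\le a_k$, by~\eqref{eq:square} with $Y=0$. For the third,
$H_k$ is the projection onto $\mathcal S$ of the stacked $\nabla f_i(\bar x_k)$,
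so $\norm{H_{k+1}-H_k}\le L\norm{\bar A_k^\tau}\le La_k$. Its seminorm is thus
at most $\eta La_k/\sqrt\mu\le a_k/24$. Hence
$v_{k+1}\le(1-\frac\mu2)v_k+\frac{25}{24}a_k$. Convexity of the square gives
$v_{k+1}^2\le(1-\frac\mu2)v_k^2+\frac9{4\mu}a_k^2$, and summing yields
\begin{equation}\label{eq:sum-v}
 \sum_kv_k^2\le\frac2\mu v_0^2+\frac9{2\mu^2}\sum_ka_k^2.
\end{equation}

Next, $\norm{Q_k}\le v_k$. Indeed, along an eigenvector of $M$ with eigenvalue
$\nu\in(0,1]$, this is the Cauchy--Schwarz inequality
$((1-\nu)x-y)^2\le(1-\nu)x^2+y^2/\nu$. By~\eqref{eq:path},
$e_{i,k}\le\max\{\norm{[\tilde X_k]_i},\norm{[Q_k]_i}\}+\max_t\norm{[A_k^t]_i}$.
This and~\eqref{eq:round} give, respectively,
\[
 e_k^2\le2\norm{\tilde X_k}^2+2(v_k^2+a_k^2),\qquad
 \norm{\tilde X_{k+1}}^2\le2(v_k^2+a_k^2).
\]
Summing, and using~\eqref{eq:sum-v} and $\mu\le1$, we find
\[
 \sum_ke_k^2\le2\norm{\tilde X_0}^2+6\sum_k(v_k^2+a_k^2)
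 \le2\norm{\tilde X_0}^2+\frac{12}\mu v_0^2+\frac{33}{\mu^2}\sum_ka_k^2.
\]
The triangle inequality gives
$a_k\le\norm{\Omega_k}+\gamma\sum_t\norm{P_k^t}\le\norm{\Omega_k}+\eta p_k$, so
$a_k^2\le12\norm{\Omega_k}^2+\frac{12}{11}\eta^2p_k^2$. The claim follows, since
$\Omega_k=0$ for $k\ge1$ and $v_0^2\le\norm{\tilde X_0}^2+\norm{Y_0}^2/\mu$.
\end{IEEEproof}

\section{Convergence Analysis for LT-ADMM and LT-ADMM-VR}\label{app:main}
We work under the hypotheses of either theorem, and set $\sigma=0$ for
LT-ADMM-VR. Since batches are uniform, both~\eqref{eq:sgd} and~\eqref{eq:vr}
have mean $\nabla f_i(\phi_{i,k}^t)$ conditionally on the steps before $(k,t)$.

\subsection{Key bound}
\begin{lemma}\label{lem:moment}
For both algorithms, $\E p_k^2\le\sigma^2+6L^2\E e_k^2+2\D_k$.
\end{lemma}

\begin{IEEEproof}
In~\eqref{eq:vr}, each $r_{i,h,k}^t$ is one of
$\phi_{i,k}^0,\dots,\phi_{i,k}^t$, so it lies within $2e_{i,k}$ of
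$\phi_{i,k}^t$. The batch average in~\eqref{eq:vr} thus has norm at most
$2Le_{i,k}$ on every sample path, and the other term is determined by the
earlier steps. A variance is at most the second moment, so
\[
 \E\norm{g_{i,k}^t-\nabla f_i(\phi_{i,k}^t)}^2\le\sigma^2+4L^2\E e_{i,k}^2.
\]
For~\eqref{eq:sgd} the same bound holds by Assumption~\ref{as:variance}. The
conditional mean of $[P_k^t]_i$ is
$\nabla f_i(\phi_{i,k}^t)-\nabla f_i(\bar x_k)+\nabla F(\bar x_k)$, whose
squared norm is at most $2L^2e_{i,k}^2+2\norm{\nabla F(\bar x_k)}^2$. Add the
expectation of this bound to the variance bound, and average over $i$ and $t$.
\end{IEEEproof}

\subsection{Proof of Theorems~\ref{th:sgd} and~\ref{th:vr}}
By~\eqref{eq:round}, $\bar x_k-\bar x_{k+1}=\bar\Omega_k+\gamma\sum_t\bar P_k^t$,
which has norm at most $\norm{\bar\Omega_k}+\eta p_k$. The smoothness inequality
$F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\frac L2\norm{y-x}^2$ therefore gives
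\begin{equation}\label{eq:descent}
 F(\bar x_{k+1})\le F(\bar x_k)-\ip{\nabla F(\bar x_k)}{\bar\Omega_k}
 +L\norm{\bar\Omega_k}^2
 -\gamma\sum_t\ip{\nabla F(\bar x_k)}{\bar P_k^t}+L\eta^2p_k^2.
\end{equation}
It also gives $\Delta_0\ge F(\bar x_0-\bar\Omega_0)-F^*\ge0$. The conditional
mean of $\bar P_k^t$ is $\frac1N\sum_i\nabla f_i(\phi_{i,k}^t)$, which lies
within $Le_k$ of $\nabla F(\bar x_k)$. From
$2\ip ab=\norm a^2+\norm b^2-\norm{a-b}^2$ we get
\[
 \gamma\sum_t\E\ip{\nabla F(\bar x_k)}{\bar P_k^t}
 \ge\frac\eta2\bigl(\D_k-L^2\E e_k^2\bigr).
\]

Let $S_D=\sum_k\D_k$, $S_e=L^2\sum_k\E e_k^2$, $S_p=\sum_k\E p_k^2$ and
$\varepsilon=\eta L/\mu$, so that $\eta L\le\varepsilon\le1/24$. Take
expectations in~\eqref{eq:descent} and sum over $k$, recalling that
$\Omega_k=0$ for $k\ge1$. Together with Lemmas~\ref{lem:deviation}
and~\ref{lem:moment}, this gives
\begin{subequations}
\begin{align}
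 S_D&\le2\Delta_0/\eta+S_e+2\eta L\,S_p,\label{eq:loop-a}\\
 S_e&\le L^2C_0+36\varepsilon^2S_p,\label{eq:loop-b}\\
 S_p&\le K\sigma^2+6S_e+2S_D.\label{eq:loop-c}
\end{align}
\end{subequations}
Insert~\eqref{eq:loop-a} and then~\eqref{eq:loop-b} into~\eqref{eq:loop-c}. The
coefficient of $S_p$ on the right is
$288\varepsilon^2+4\eta L\le\frac12+\frac16=\frac23$, so
\[
 S_p\le3\bigl(K\sigma^2+4\Delta_0/\eta+8L^2C_0\bigr).
\]
With $\theta=2\eta L+36\varepsilon^2\le\frac16$, inequalities~\eqref{eq:loop-a}
and~\eqref{eq:loop-b} now yield
\[
 S_D\le2\Delta_0/\eta+L^2C_0+\theta S_p
 \le4\Delta_0/\eta+5L^2C_0+3\theta K\sigma^2.
\]
Dividing by $K$ proves~\eqref{eq:main} and~\eqref{eq:main-vr}.

When $\sigma=0$, the sums $S_p$, $S_D$ and $S_e$ are bounded uniformly in $K$.
Hence $\sum_{k=0}^\infty(\norm{\nabla F(\bar x_k)}^2+e_k^2)$ has finite
expectation, and its terms tend to zero in mean and almost surely. This proves
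the last claim of Theorem~\ref{th:vr}.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{co:source}}\label{app:compare}
We use only definitions from~\cite{ren}. Let
\[
 [Y']_i=\sum_{j\in\mathcal N_i}(z_{ij,0}-\rho x_{i,0})
   -\frac\gamma\beta\nabla f_i(\bar x_0),\qquad
 [Y'']_i=\sum_{j\in\mathcal N_i}(z_{ji,0}-\rho x_{i,0})
   +\frac\gamma\beta\nabla f_i(\bar x_0).
\]
Expand $(\tilde X_0,\tilde Y',\tilde Y'')$ in an eigenbasis of $M$ on
$\mathcal S$ that is orthonormal for the Euclidean inner product. The vector
$\widehat{\mathbf d}_0$ is obtained by applying $V_\nu^{-1}$ to each triple of
coordinates, where $\nu\in(0,1)$ is the eigenvalue and
\[
 V_\nu=\begin{bmatrix}
 -\beta\tau&-\beta\tau\zeta/\sqrt\nu&-\beta\tau\zeta^{-1}/\sqrt\nu\\
 1&\zeta^2&\zeta^{-2}\\ 1&1&1\end{bmatrix},
 \qquad\zeta=\sqrt\nu+\mathrm i\sqrt{1-\nu}.
\]
Since $|\zeta|=1$, the squared norms of the rows are at most
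$3\beta^2\tau^2/\nu$, $3$ and $3$.

\emph{Step-sizes.} Put $\chi=\max_\nu\norm{V_\nu^{-1}}^2$ and
$\beta_0=72\beta\tau^2/(\lambda_l\rho)+144\tau^3\beta^2$. The definitions
in~\cite{ren} give $\bar\gamma_{\rm sgd}\le\bar\gamma_4$ and
$\bar\gamma_{\rm vr}\le\bar\gamma_{13}\le\bar\gamma_4/\sqrt3$, where
\[
 \bar\gamma_4=\frac{\lambda_l}
 {\lambda_uL\sqrt{16(1+2\rho^2\lambda_u^2)\tau\chi\beta_0}}.
\]
From $(1,1,1)V_\nu^{-1}=(0,0,1)$ we get $\chi\ge1/3$. From
$\beta\tau\rho\lambda_u\ge1$ we get $\rho^2\lambda_u^2\tau\beta_0\ge216\tau^2$
and $\mu\ge\lambda_l/(2\lambda_u)$. Since $32\cdot216/3=48^2$,
\[
 \bar\gamma_4\le\frac{\lambda_l}{48\lambda_uL\tau}\le\frac\mu{24L\tau}.
\]

\emph{Noise.} By~\eqref{eq:steps}, the coefficient of $\sigma^2$
in~\eqref{eq:main} is at most
$(6+\frac{108}{24})\gamma\tau L/\mu\le21\gamma\tau L\lambda_u/\lambda_l$.

\emph{Initial conditions.} Let $B^2=3\beta^2\tau^2|\widehat{\mathbf d}_0|^2/N$.
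The row norms of $V_\nu$ show that $\ip{\tilde X_0}{M\tilde X_0}^{1/2}$,
$\beta\tau\norm{\tilde Y'}$ and $\beta\tau\norm{\tilde Y''}$ are all at most
$B$. If $\bar\Omega_0=0$, then $\Delta_0=F(\bar x_0)-F^*$, and~\eqref{eq:defs}
gives
\[
 Y_0=\frac{\beta\tau}2(\tilde Y''-\tilde Y'),\qquad
 \Omega_0=-M\tilde X_0-\frac{\beta\tau}2(\tilde Y'+\tilde Y'').
\]
Hence $\mu\norm{\tilde X_0}^2\le B^2$, $\norm{Y_0}\le B$ and
$\norm{\Omega_0}\le2B$. It follows that $C_0\le1610B^2/\mu^2$, where
$B^2/\mu^2=12|\widehat{\mathbf d}_0|^2/(\lambda_l^2\rho^2N)$.
\hfill$\blacksquare$

\end{document}
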